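# Varying the Width of a Minisum Annulus

Claude

*Autonomous unpublished manuscript*

## Bounds on the Number of Optimal Coverings

### Abstract

The problem is to describe how a minisum annulus with partial coverage distance depends on its width. Distances are Euclidean, and we count the different sets of demand points covered by optimal annuli as the width varies. For $n$ weighted points in the plane and a variable radius, we prove that this number is $\Theta(n^4)$ in the worst case. This matches the largest order that arbitrary annuli can achieve. In the same example, $\Omega(n^3)$ different triples occur as the boundary points of the optimum. With weights, the worst case is $\Theta(n^3)$ for a given positive inner radius in the plane, and $\Theta(n^{d+2})$ for spherical shells of variable radius in any fixed dimension $d\ge2$. For equal weights and a variable radius in the plane, we show that it lies between $\Omega(n^3/\log n)$ and $O(n^{10/3})$.

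## Chapter 1. Introduction

### 1.1 Introducing the Width as a Parameter

In the partial coverage distance model of Brimberg *et al.* [3], a customer pays in proportion to its distance from a covering area. Alkhalifa [1] takes this area to be an annulus of given width $t$, such as the comfort zone around a ring road, and minimizes the total payment. He proves that, for the widths of interest, the boundary of an optimal annulus contains at least two demand points. He then proposes a heuristic that examines the at most $8\binom n3$ annuli with three boundary points.

The width is a modelling choice. At $t=0$ we have the minisum circle [4]. At the smallest width that covers every customer we have the minimax circle. A planner who has not settled on a width would like to list the solutions between these extremes. One might expect a short list, since a wider zone should keep most of its customers and gain a few more. We show that the list can be as long, up to a constant factor, as the list of all sets that an annulus can cover.

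### 1.2 Related Parametric Problems

Carrizosa and Plastria [5] solve the maximal covering disc problem for all radii. Ohsawa *et al.* [9] compute tradeoffs in push-pull covering with higher-order Voronoi diagrams. Neither objective is a sum of distances. In machine learning, Gärtner *et al.* [8] construct exponentially long solution paths, but their dimension grows with the number of points.

The closest construction is due to Rörig, Witte and Ziegler [12], who build on three-dimensional work going back to Bern *et al.* [2]. They show that a planar section of a $d$-dimensional zonotope with $n$ zones can have $\Theta(n^{d-1})$ vertices. Their example is a sum of absolute values in which each zigzag drives a smaller zigzag, and we borrow this idea in Chapter 3.

Their theorem does not apply to annuli directly. They choose their linear forms freely, whereas the coefficient vectors supplied by demand points are confined to two circles. They also use weights of very different sizes, so equal weights need another method. We know of no earlier lower bound for the annulus problem studied here.

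### 1.3 Overview

In Chapter 2, we show how to turn certain explicit functions into annulus problems while keeping control of the global optimum.

Chapter 3 gives the tight bounds for weighted points. One consequence concerns the heuristic of [1]. Suppose we prune its triples, knowing the points and weights but not the width. If the heuristic is to remain exact whenever it was exact before, a constant fraction of the triples may have to stay. This is a statement about all widths together, and not a bound on the running time for a single width.

Chapter 4 treats equal weights. The lower bound there uses the concave costs of points near the centre to cancel convex costs. Chapter 5 states the gap that remains.

## Chapter 2. Annuli of Large Radius

### 2.1 Notation

a) *Parameters.* An *instance* consists of distinct demand points $D_1,\dots,D_n$ in the plane with weights $w_i>0$. The width is $t\ge0$.

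b) *Decision variables.* An annulus has a centre $X=(x,y)$ and an inner radius $r\ge0$. The radius is variable unless we say otherwise.

c) *Objective function.* With $d_i(X)=|X-D_i|$ and $a_+=\max\{a,0\}$, we minimize
$$f_t=\sum_{i=1}^n w_i\big[(r-d_i(X))_++(d_i(X)-r-t)_+\big].$$

Let $J^-=\{i:d_i(X)<r\}$ and $J^+=\{i:d_i(X)>r+t\}$. The remaining points form the *covered set*. We write $\mathcal N$ for the number of different covered sets of optimal annuli, over all widths.

A set of widths is *separated* if each has an optimal annulus, and optimal annuli for two different widths never have the same covered set. Our lower bounds produce separated widths, so they do not depend on how ties are broken.

**Note.** Strips, the limiting case $r\to\infty$, cover only $O(n^3)$ sets. Counting them would not change our bounds for a variable radius in the plane.

### 2.2 Properties

In the constructions, $r$ and $R=r+\tau$ denote the deviations of the two radii from large reference values. Thus $r$, $R$ and the parameter $\tau$ may be negative.

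A *term* is an expression $w|\varphi|$, where $w$ is a positive integer and
$$\varphi=r+\langle u,X\rangle-b\quad(\text{inner term})\qquad\text{or}\qquad\varphi=R+\langle u,X\rangle-b\quad(\text{outer term}),$$
with $|u|=1$ and $b$ real. A *model* is a function of $z=(X,r)\in\mathbb R^3$ of the form
$$F_\tau(z)=\sum_i w_i|\varphi_i|-\sum_j v_j|X-C_j|,\tag{2.1}$$
where the $C_j$ are points and the $v_j$ are positive integers. Its *size* is $W=\sum w_i+\sum v_j$.

A finite set $\mathcal T$ of parameters is *distinguishing* if two conditions hold:

- For each $\tau\in\mathcal T$, the minimizers of $F_\tau$ form a nonempty compact set.
- For any two parameters in $\mathcal T$, some $\varphi_i$ is positive at all minimizers for one and negative at all minimizers for the other.

**Lemma 2.1.** *Suppose a model with $\nu$ summands and size $W$ has a distinguishing set $\mathcal T$. For every $n\ge\nu+7$ there is an instance of $n$ points, with integer weights at most $100W$, that has $|\mathcal T|$ separated widths. If $n\ge405W$, all weights can be 1. If $r$ is frozen at $0$ in the model, the same holds for annuli of any given positive inner radius.*

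*Proof.* Let $U$ be a bounded open set containing the minimizers for all $\tau\in\mathcal T$. We choose a large number $T$ and then a large number $M$. Let $z$ stand for the annulus with centre $X$ and radii $M-T+r$ and $M+T+R$. Its width is $t=2T+\tau$. As $M\to\infty$,
$$|(M+b)u-X|-M\longrightarrow b-\langle u,X\rangle\tag{2.2}$$
uniformly on bounded sets, together with first derivatives. We place four kinds of points.

(i) **Term points.** An inner term receives a point of weight $2w$ at $(M-T+b)u$. Its cost for lying inside the inner circle tends to $2w\varphi_+=w|\varphi|+w\varphi$. An outer term receives a point of weight $2w$ at $(M+T+b)u$. Its cost for lying outside the outer circle tends to $2w(-\varphi)_+=w|\varphi|-w\varphi$.

(ii) **Central points.** A point of weight $v_j$ at $C_j$ costs $v_j(M-T+r-|X-C_j|)$.

Apart from a constant, these costs add up to $F_\tau+g_0r+\langle g,X\rangle$, where $g_0$ is an integer and $|g_0|,|g|\le W$.

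(iii) **Balancing points.** Place a point of weight $w$ as in (i), with $b$ chosen so that it is uncovered throughout $U$. Its limiting cost is at least $w\varphi$ (inner) or $-w\varphi$ (outer), with equality on $U$. One such point, of weight $|g_0|$, cancels $g_0r$. It leaves a coefficient of $X$ of length at most $2W$. An inner and an outer point of weight $W$, in directions $u$ and $u'$, add $W\langle u-u',X\rangle$ plus a constant. We choose $u,u'$ to cancel the remaining coefficient.

(iv) **Anchors.** Put weight $100W$ at each of $(\pm M,0)$ and $(0,\pm M)$.

The points in (i)–(iii) have total weight at most $5W$. For equal weights, split every point into points of weight 1. In either case, add unit points at an anchor until there are $n$ points. Then move each point by at most $1/M$ to make them distinct. This last step changes $f_t$ by $o(1)$, uniformly over all annuli.

We have not yet counted the costs of the anchors, or the costs of points in (i) and (iii) for lying on the opposite side of the annulus. Their limits are nonnegative, and they vanish on $U$ when $T$ is large. Hence $f_t$, less a constant depending on $M$ and $\tau$, converges uniformly on bounded sets to a continuous function $G_\tau\ge F_\tau$ that equals $F_\tau$ on $U$. In particular, $G_\tau$ and $F_\tau$ have the same minimizers.

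We next show that the optimal $z$ stay bounded. For this we may ignore the final displacement. The distance from a point to an annulus is $(e-t/2)_+$, where $e$ is its distance to the middle circle. Let $A_0$ be the annulus whose middle circle has centre $0$ and radius $M$. Then $f_t(A_0)\le5WM$ for large $M$.

Let another annulus $A$ have centre $X$ and middle radius $\rho$, and let $\Delta$ be the largest distance from an anchor to its middle circle. If $\Delta\ge M/10$, then $f_t(A)\ge10WM-50Wt$. Suppose instead that $\Delta<M/10$. The distances from $X$ to $(\pm M,0)$ differ by at most $2\Delta$, and their squares differ by $4M|x|$. Therefore
$$|x|\le\Delta(1+|X|/M),$$
and the same bound holds for $|y|$. It follows that $|X|\le2\Delta$ and $|\rho-M|\le3\Delta$. Thus
$$f_t(A)\ge f_t(A_0)-25W\Delta+100W(\Delta-t/2).$$
So the annuli of cost at most $f_t(A_0)+O(1)$ have $z$ in a bounded set independent of $M$. The annulus $z=0$ is among them. Optimal annuli therefore exist, whether or not $r$ is frozen, and all their limit points minimize $F_\tau$.

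For large $M$, the point of an inner term is thus covered if $\varphi<0$ at all minimizers, and uncovered if $\varphi>0$ at all minimizers. For an outer term the signs are reversed. Hence the widths $2T+\tau$ are separated. When $r$ is frozen, scaling changes the radius $M-T$ into any given positive radius. □

**Lemma 2.2.** *Suppose a model has no points $C_j$. Suppose that the gradients of the forms $\varphi_k$ vanishing at $z^*$ are a basis, and that the sum of the other terms has gradient $\sum_k\alpha_k\nabla\varphi_k$ at $z^*$, with $|\alpha_k|<w_k$. Then $z^*$ is the only minimizer of $F_\tau$. If $\tau\in\mathcal T$ and $M$ is large, then in the weighted instance of Lemma 2.1 the boundary of every optimal annulus of width $2T+\tau$ contains exactly the points of the vanishing terms.*

*Proof.* Near $z^*$ we have $F_\tau=F_\tau(z^*)+\sum_k(w_k|\varphi_k|+\alpha_k\varphi_k)$. So $z^*$ is a strict local minimizer of a convex function, and hence its only minimizer.

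Let $\varphi_k^M$ be the exact signed distance that tends to $\varphi_k$. By (2.2), these functions are local coordinates at every point near $z^*$. There $f_t$ equals $\sum w_k|\varphi_k^M|$ plus a smooth function whose $k$th partial derivative is smaller than $w_k$ in absolute value. So every $\varphi_k^M$ vanishes at an optimum. All other points stay away from the boundary. □

## Chapter 3. The Minisum Annulus with Arbitrary Weights

### 3.1 Variable Radius

For fixed $k$, a family of $N$ quadratic polynomials in $k$ real variables realizes $O(N^k)$ sign vectors [11]. The covered set is determined by the signs of the $2n$ polynomials $d_i(X)^2-r^2$ and $d_i(X)^2-(r+t)^2$ in $(x,y,r,t)$. Thus all annuli together cover only $O(n^4)$ sets. We now show that requiring optimality does not lower this order.

For an integer $m\ge2$, define the zigzag function
$$Z(p,q)=\sum_{a=0}^m|q-p+2a|+\sum_{a=1}^m|q+p-2a|.$$

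**Lemma 3.1.** *Let $j\in\{0,\dots,m-1\}$ and $0<\theta<1$. At $(p,q)=(2j+\theta,\theta)$, only the summand $|q-p+2j|$ vanishes, and $q+p-2a$ is positive exactly when $a\le j$. Near this point,*
$$Z(p,q)=|q-p+2j|+(4j-2m)p+\text{const}.$$

*Proof.* The forms in the first sum have values $2(a-j)$, so $m-j$ are positive and $j$ are negative. Those in the second have values $2\theta+2(j-a)$, so $j$ are positive and $m-j$ are negative. Add them with these signs. □

**Theorem 3.1.** *For $m\ge2$ and $n\ge8m+6$, some instance of $n$ points with integer weights $O(m^3)$ has $m^4$ separated widths. Hence the maximum of $\mathcal N$ is $\Theta(n^4)$. Moreover:*

*(a) For each of these widths, all optimal annuli have the same three boundary points and no others. In all, $m^3$ different triples occur.*

*(b) As these widths increase, each of $m-1$ demand points changes from covered to uncovered $m^3$ times.*

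*Proof.* Let $s>0$ be small and $c=\sqrt{1-s^2}$. Put $F_\tau=2mS_1+S_2+9m^2S_3+S_4$, where
$$\begin{aligned}
S_1&=\sum_{a=1}^m|r+x+40ma|+2\sum_{a=1}^{m-1}\sum_\pm\Big|R-\frac x2\pm\frac{\sqrt3}2y-10ma-5m\Big|,\\
S_2&=Z(R,y),\\
S_3&=\frac s{2m}\,Z\Big(2my,\ \frac{2m(r-cx)}s\Big),\\
S_4&=\sum_{a=1}^{m-1}\Big|r-x-\frac{as}{2m^2}\Big|.
\end{aligned}$$
The summands of $S_2$ are outer terms with $u=(0,\pm1)$. Those of $S_3$ are inner terms with $u=(-c,\pm s)$. So $F$ is a model with $8m-1$ terms and size $O(m^3)$. Informally, $S_1$ makes $R$ oscillate $m$ times, $S_2$ makes $y$ oscillate $m^2$ times, and $S_3$ makes $r-x$ oscillate $m^3$ times across the points of $S_4$.

Choose $i,h\in\{1,\dots,m\}$ and $j,l\in\{0,\dots,m-1\}$, and let $\theta=(h-\frac12)/m$. Define $z^*$ and $\tau=R-r$ by
$$r+x=-40mi,\qquad r-cx=\frac{s\theta}{2m},\qquad y=\frac{2l+\theta}{2m},\qquad R=2j+y.\tag{3.1}$$
Here $0<y<1$. As $s\to0$, both $x$ and $r$ tend to $-20mi$.

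We first find the signs at $z^*$. The first sum in $S_1$ has forms equal to $40m(a-i)$. The second has forms equal to $10m(i-a)-5m+e$, with $|e|\le2m+o(1)$. These are positive for $a<i$ and negative otherwise. The nonvanishing terms of $S_1$ therefore have linear part
$$(m-2i+1)\big[(r+x)-2(2r-x)\big]=-3(m-2i+1)(r-x).$$
In $S_4$, we have $r-x=s(h-\frac12)/(2m^2)+O(s^2)$. So its forms are positive for $a<h$ and negative otherwise. Lemma 3.1 applies to $S_2$ and $S_3$.

Exactly three forms vanish at $z^*$:
$$\varphi_1=r+x+40mi,\qquad\varphi_2=R-y-2j,\qquad\varphi_3=r-cx-sy+ls/m.$$
Near $z^*$ we obtain
$$F_\tau=2m|\varphi_1|+|\varphi_2|+9m^2|\varphi_3|+g_1(r-x)+g_2r+g_3sy+\text{const},\tag{3.2}$$
where $|g_1|\le6m^2+m$, $|g_2|\le2m$ and $|g_3|\le18m^3$.

As $s\to0$, the linear parts of the three forms tend to $r+x$, $r-y$ and $r-x$, which are independent. The coefficients in Lemma 2.2 tend to
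$$(\alpha_1,\alpha_2,\alpha_3)=(g_2/2,\ 0,\ g_1+g_2/2).$$
Their absolute values are strictly less than $2m$, $1$ and $9m^2$. So for small $s$, Lemma 2.2 applies to all $m^4$ choices.

The signs found above distinguish different values of $i,j,l,h$ by terms of $S_1,S_2,S_3,S_4$, respectively. Lemma 2.1 now gives the instance. The boundary triple corresponds one-to-one to $(i,j,l)$, which proves (a).

Finally, $\tau=20mi+2j+y+o(1)$ increases in the lexicographic order of $(i,j,l,h)$. All points of $S_4$ are covered when $h=1$, and none is covered when $h=m$. This proves (b). □

### 3.2 Fixed Radius and Higher Dimensions

The problem with a fixed radius was proposed in [1, Chapter 4] for undesirable facilities.

**Theorem 3.2.** *For weighted points in the plane and a given positive inner radius, the maximum of $\mathcal N$ is $\Theta(n^3)$.*

*Proof.* The sign count now has three variables, which gives the upper bound. For the lower bound, freeze $r=0$ and delete $S_1$. Define $z^*$ and $\tau$ by the last three equations of (3.1). Formula (3.2) becomes
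$$|\varphi_2|+9m^2|\varphi_3|-g_1x+g_3sy+\text{const},\qquad|g_1|\le m.$$
The coefficients $(\alpha_2,\alpha_3)$ tend to $(0,g_1)$, so Lemma 2.2 applies in the variables $(x,y)$. The same signs as before distinguish the $m^3$ choices of $(j,l,h)$. □

**Theorem 3.3.** *Fix $d\ge2$. For weighted points in $\mathbb R^d$ and spherical shells of variable radius, the maximum of $\mathcal N$ is $\Theta(n^{d+2})$.*

*Proof.* The sign count has $d+2$ variables, which gives the upper bound.

Lemmas 2.1 and 2.2 hold in $\mathbb R^d$, with constants depending on $d$, if we use $2d$ anchors of weight $100dW$ on the axes. Only the anchor estimate changes. We split the cases at $\Delta=M/(2\sqrt d)$, and below this value we get $|X|\le2\sqrt d\,\Delta$ and $|\rho-M|\le3\sqrt d\,\Delta$.

Write $X=(x,y_1,\dots,y_{d-1})$. Replace $y$ by $y_1$ in $S_1$ and $S_2$, and by $y_{d-1}$ in $S_3$. For $k=2,\dots,d-1$, put
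$$\varepsilon_k=s^{k/d},\qquad c_k=\sqrt{1-(1+4m^2)\varepsilon_k^2},\qquad q_k=y_k+\frac{r-c_kx}{\varepsilon_k},$$
and add $\varepsilon_kZ(2my_{k-1},q_k)$ to the model. Its summands are inner terms of weight 1.

Choose $x,r,y_{d-1}$ by (3.1). For $k=d-1,\dots,2$, choose $l_k\in\{0,\dots,m-1\}$ and set $y_{k-1}=(2l_k+q_k)/(2m)$. Then set $R=2j+y_1$. Since $r-c_kx=O(s+\varepsilon_k^2)$, we have $q_k=y_k+o(1)$. By induction, all these quantities have limits in $(0,1)$. So Lemma 3.1 applies to each new zigzag.

Zigzag $k$ has one vanishing form, with linear part $r-c_kx+\varepsilon_k(y_k-2my_{k-1})$. Its other terms contribute $O(\varepsilon_k)y_{k-1}$ plus a constant. In the linear system for the coefficients of Lemma 2.2, divide the equation for $y_k$ by $\varepsilon_k$, for each $k\ge2$. As $s\to0$, the system tends to a nonsingular one. In its solution the new coefficients are zero and $\alpha_1,\alpha_2,\alpha_3$ are as before. Thus Lemma 2.2 applies for small $s$. Zigzag $k$ distinguishes the values of $l_k$, and we obtain $m^{d+2}$ separated widths with $O(m)$ points. □

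## Chapter 4. The Minisum Annulus with Equal Weights

### 4.1 A Nearly Cubic Example

We return to the plane and a variable radius. The previous model has size of order $m^3$, so splitting its weights is too expensive. We need a model of size $O(m)$.

**Theorem 4.1.** *For all large $n$, some instance of $n$ distinct points of weight 1 has $\Omega(n^3/\log n)$ separated widths.*

The objective function will have about $m/\log m$ wells of equal depth along the $x$-axis. The width selects each well $m$ times. Inside each well, a nearby central point cancels the curvature produced by one shared cluster of points. A single point of weight 1 can then pull the boundary across $\Omega(m)$ points of that cluster.

Let $\ell=1+\ln(2m)$, $\mu=\lceil8100\ell\rceil$ and $k=\lfloor m/\mu\rfloor$, with $m$ so large that $k\ge2$. We choose a small $s>0$ and then a small $\delta>0$. Put
$$c=\sqrt{1-s^2},\qquad\kappa=1-c,\qquad\sigma=\sqrt{1-(c-\kappa)^2},$$
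$$\gamma=\frac{3-2c}{2\mu},\qquad\beta=\sqrt{1-(c-\gamma)^2},\qquad\omega=\frac{\beta m}s,\qquad\eta=\frac1{4s^2}.$$
As $s\to0$, we have $\sigma/s\to\sqrt2$. For small $s$, we also have $1/(2\mu)\le\gamma\le1/\mu$ and $\beta^2\ge\gamma$.

For fixed $\tau$ we use the coordinates $z=(x,y,P)$, where $P=R+cx$. Define $F^\delta_\tau=Q_1+Q_2+Q_3-Q_4+Q_5$ by
$$\begin{aligned}
Q_1&=\sum_{a=-20m}^{20m}\sum_\pm|P\pm sy-a\delta|,\\
Q_2&=2\sum_{a=1}^k|P-(1+c)(x-a)|+k\sum_{a\in\{1/2,\,k+1/2\}}|P-(1+c)(x-a)|,\\
Q_3&=\mu\sum_{a=1}^k\sum_\pm|P-\gamma(x-a)\pm\beta y+\delta\omega|,\\
Q_4&=\sum_{a=1}^k|X-(a-\delta\eta,0)|+4\sum_{a=1}^{k-1}|X-(a+\tfrac12,0)|,\\
Q_5&=\sum_{a=1}^m|P-\tau-\kappa x+\sigma y+a|\\
&\quad+\sum_{a=1}^{m-1}\Big(|P-\tau-\kappa x-\sigma y+a+\tfrac12|+2|P-\tau+\kappa x+a+\tfrac12|\Big).
\end{aligned}$$
The summands of $Q_1,Q_2,Q_3$ are outer terms. Since $P-\tau=r+cx$, those of $Q_5$ are inner terms. The total weight outside $Q_1$ is at most $9k+2\mu k+4m\le7m$. Hence this is a model of size at most $88m$.

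Fix $i\in\{1,\dots,m\}$ and $j\in\{1,\dots,k\}$, and let $z_0=(j,0,0)$. The first lemma shows that the parameter $i-\kappa j$ selects well $j$.

**Lemma 4.1.** *For small $s$, $\delta=0$ and $\tau=i-\kappa j$, every $z$ satisfies*
$$F^0_\tau(z)-F^0_\tau(z_0)\ge|P|+|y|+|\sigma y-\kappa(x-j)|.$$

*Proof.* We have $Q_1\ge80m|P|$ and $Q_1(z_0)=0$. The rest of the function is $7m$-Lipschitz in $P$. So it suffices to prove the inequality for $P=0$, with $Q_1$ omitted.

At $z_0$, the three kinds of forms in $Q_5$ have values $a-i$, $a+\frac12-i$ and $a+\frac12-i+2\kappa j$. Assume $4\kappa k<1$. Then for each kind, the number of positive forms minus the number of negative forms is $m-2i+1$. The coefficients of $x$ and $y$ cancel, and we get
$$Q_5(z)\ge Q_5(z_0)+4(m-2i+1)P+|P-\kappa(x-j)+\sigma y|,\tag{4.1}$$
with equality near $z_0$.

Now let $P=0$. Let $\Delta$ be the distance from $x$ to $\{1,\dots,k\}$, and put $H=\beta|y|/\gamma$. Then
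$$Q_3=(3-2c)\sum_{a=1}^k\big(|x-a|+(H-|x-a|)_+\big).$$
We have $2(1+c)+(3-2c)-1=4$ and
$$\sum_{a=1}^k|x-a|-\sum_{a=1}^{k-1}|x-a-\tfrac12|=\Delta+\text{const}.\tag{4.2}$$
It follows that $Q_2+Q_3-Q_4$ exceeds its value at $z_0$ by at least $G-L$, where
$$G=4\Delta+2k(\Delta-\tfrac12)_++\sum_{a=1}^k(H-|x-a|)_+,\qquad L=Q_4(x,y)-Q_4(x,0).$$

A central point $(a,0)$ contributes at most $4\min\{|y|,\,y^2/(2|x-a|)\}$ to $L$. There are $2k-1$ such points. On each side of $x$, their successive distances from $x$ are at least $0,\frac12,1,\dots$. Therefore
$$L\le8\min\{k|y|,\ |y|+\ell y^2\}.\tag{4.3}$$

We claim that $G\ge\frac1{10}\min\{kH,\,H+H^2\}$. There are three cases.

(i) **$\Delta\ge H/4$ and $\Delta\ge1$.** Then $G\ge k\Delta\ge kH/4$.

(ii) **$H/4\le\Delta<1$.** Then $H<4$, so $G\ge H\ge(H+H^2)/5$.

(iii) **$\Delta<H/4$.** At least $\min\{k,1+\lfloor H/4\rfloor\}\ge\min\{k,(1+H)/5\}$ of the integers $1,\dots,k$ lie within $H/4$ of the one nearest to $x$. Each contributes at least $H/2$ to $G$.

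This proves the claim. Since $(\beta/\gamma)^2\ge1/\gamma\ge8100\ell$, the claim and (4.3) give
$$G\ge\min\{9k|y|,\ 9|y|+8\ell y^2\}\ge L+|y|.$$
Together with (4.1), this proves the lemma. □

The second lemma locates the minimizers inside the well.

**Lemma 4.2.** *There is a number $P_0=P_0(i,j)$, with $|P_0|\le2m$, such that the following holds for small $s$ and then small $\delta>0$. If $Y_0\in\{0,\dots,m-1\}$ and*
$$\tau=i-\kappa j+\delta\tau',\qquad\tau'=P_0+\sqrt2\,Y_0,$$
*then the minimizers of $F_\tau^\delta$ form a nonempty compact set within $O(\delta)$ of $z_0$. Each satisfies*
$$\Big|\frac{P+sy}\delta-(P_0+Y_0)\Big|<2.$$

*Proof.* Fix $s$ and $\tau'$. In the coordinates $(x,y,P)$, the function $F^\delta_\tau$ differs from that of Lemma 4.1 by $O(\delta)$, uniformly on $\mathbb R^3$. The lower bound in that lemma is a norm of $z-z_0$. This proves the first assertion.

Now write $z=z_0+\delta(\xi,y,P)$, reusing $y$ and $P$ for the rescaled coordinates. The summands that are nonzero at $z_0$ when $\delta=0$ are smooth there. Their total derivative in $y$ is zero, by (4.1) and the symmetry of $Q_2,Q_3,Q_4$. Their total derivative in $x$ is zero, by (4.1) and (4.2). Their total derivative in $P$ is an integer $g$, independent of $s$, with $|g|\le7m$.

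After we subtract a constant and divide by $\delta$, the function therefore converges uniformly on bounded sets to
$$\begin{aligned}
E={}&\Phi(P+sy)+\Phi(P-sy)+2|P-(1+c)\xi|+2\mu\max\{|P-\gamma\xi+\omega|,\ \beta|y|\}\\
&-\sqrt{(\xi+\eta)^2+y^2}+|P-\kappa\xi+\sigma y-\tau'|+gP,
\end{aligned}$$
where $\Phi(p)=\sum_{a=-20m}^{20m}|p-a|$. The rescaled minimizers are bounded, and their limit points minimize $E$. Put
$$P_0=-\frac{g+2\mu-1}4.$$
Since $2\mu\le m$, we have $|P_0|\le2m$. Write $Y=sy$. It suffices to show that every minimizer of $E$ has $|P+Y-P_0-Y_0|<2$.

**Step 1: eliminating $\xi$.** All summands of $E$ except the third are together Lipschitz in $\xi$ with constant $2\mu\gamma+1+\kappa=5-3c$. This is less than $2(1+c)$. So $\xi=P/(1+c)$ at a minimizer, and we make this substitution.

**Step 2: bounding $P$ and $Y$.** Suppose $\beta|y|>|P-\gamma\xi+\omega|$, and decrease $|y|$. The fourth summand falls at rate $2\mu\beta>2$. The fifth and sixth together rise at rate at most $1+\sigma\le2$. The sum of the first two is even and convex in $y$, so it does not rise. This is impossible at a minimizer. Hence $\beta|y|\le\omega+|P|$, and for small $s$,
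$$|Y|\le m+|P|/2.$$

If $|P|>12m$, then $P\pm Y$ both have the sign of $P$ and absolute value greater than $5m$. Decreasing $|P|$ then lowers the first two summands at total rate at least $20m$. The others are Lipschitz in $P$ with constant $2\mu+2+7m\le9m$. So every minimizer lies in the box
$$|P|\le12m,\qquad|Y|\le7m.$$

**Step 3: cancelling the curvature.** On $[-20m,20m]$, the function $\Phi(p)$ is a constant plus the linear interpolant of $p^2$ at the integers. This interpolant exceeds $p^2$ by an amount in $[0,\frac14]$. So on the box, the first two summands equal $2P^2+2Y^2$ plus a constant, with an error in $[0,\frac12]$. As $s\to0$, uniformly on the box,
$$\sqrt{(\xi+\eta)^2+y^2}=\eta+\frac P2+2Y^2+o(1).$$
The fourth summand is at least
$$2\mu(P-\gamma\xi+\omega)=2\mu\omega+(2\mu-\tfrac12)P+o(1),$$
with equality when $|Y|\le m-1$ and $s$ is small. The terms in $Y^2$ cancel, and we obtain
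$$E=\text{const}+2(P-P_0)^2+\big|P-P_0+\sqrt2(Y-Y_0)\big|+e+o(1).$$
Here $e\ge0$ on the box, and $e\le\frac12$ at $(P_0,Y_0)$.

Comparison with $(P_0,Y_0)$ shows that, for small $s$, every minimizer satisfies
$$2(P-P_0)^2+|P-P_0+\sqrt2(Y-Y_0)|\le1.$$
Thus $|P-P_0|<0.71$ and $|Y-Y_0|<1.21$, as required. □

*Proof of Theorem 4.1.* Take the parameters of Lemma 4.2 for all $i$, all odd $j$, and all $Y_0$ divisible by 6. There are finitely many choices, so one $s$ and one $\delta$ serve for all of them. We check that any two choices are distinguished when $\delta$ is small.

(i) **$i<i'$.** The form $P-\tau-\kappa x-\sigma y+i+\frac12$ of $Q_5$ has values $\frac12+O(\delta)$ and $i+\frac12-i'+O(\delta)$ at the respective minimizers.

(ii) **$j<j'$.** The form $P-(1+c)(x-j-1)$ of $Q_2$ has opposite signs near the two wells, since $j+1<j'$.

(iii) **Only $Y_0$ differs.** Lemma 4.2 confines $(P+sy)/\delta$ to two open intervals of length 4 whose centres are at least 6 apart. An integer $a$ with $|a|\le20m$ lies between them. Use the form $P+sy-a\delta$ of $Q_1$.

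We obtain a distinguishing set of at least $m\cdot\frac k2\cdot\frac m6=\Omega(m^3/\log m)$ parameters. Apply Lemma 2.1 with $m=\lfloor n/(405\cdot88)\rfloor$. □

### 4.2 An Upper Bound

Equal weights cannot give the order $n^4$, because an optimal annulus must balance the numbers of points inside and outside.

A *$k$-set* of a planar point set is a subset of $k$ points that a line strictly separates from the rest. Let $K(N)$ be the largest number of $k$-sets of at most $N$ points, maximized over $k$. Dey [6] proved that $K(N)=O(N^{4/3})$. By duality, among at most $N$ affine functions on a line, at most $K(N)$ subsets of a given size can somewhere strictly exceed all the remaining functions.

The proof below uses overlays of higher-order Voronoi diagrams (compare [9]) and the standard device of adding steep lines to shift a level.

**Theorem 4.2.** *For equal weights in the plane and a variable radius, $\mathcal N=O(n^2K(2n))=O(n^{10/3})$.*

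*Proof.* Assume $n\ge3$. For disjoint index sets $I$ and $O$, let $C(I,O)$ be the set of centres at which $d_a<d_b$ whenever $a\in I$, $b\notin I$, and also whenever $a\notin O$, $b\in O$. This is an open convex polygon, possibly unbounded. Call it a *balanced cell* if it is nonempty and $\big||I|-|O|\big|\le1$. We count cells together with their labels $(I,O)$.

**Step 1: counting edges.** Fix $a\ne b$. Consider the balanced cells with $a\in I$ and $b\notin I$ that have an edge on the bisector of $D_a$ and $D_b$. In the relative interior of each such edge, choose a point where no third distance equals $d_a$. Translate all the chosen points by one small vector towards the side of $D_a$. They now lie in their cells and on a common line. At each of them, $e\notin I$ holds exactly when $d_e>d_a$, and $d_e\ne d_a$ for $e\ne a$.

On this line, consider the $2n-1$ affine functions
$$d_e(X)^2-|X|^2\quad(1\le e\le n),\qquad\Lambda\big(d_e(X)^2-d_a(X)^2\big)\quad(e\ne a),$$
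with $\Lambda$ large. At the point chosen in $C(I,O)$, take the functions of the first kind with $e\in O$ and those of the second kind with $e\notin I$. They strictly exceed all the others. This subset determines $(I,O)$, and its size $n+|O|-|I|$ has three possible values. Hence there are at most $3K(2n)$ such cells.

Edges with $a\notin O$ and $b\in O$ are counted in the same way, with the order of distances reversed. So the balanced cells have $O(n^2K(2n))$ edges in total. Only $C(\emptyset,\emptyset)$ has no edge, so the same bound holds for their faces of all dimensions.

**Step 2: assigning optimal annuli to faces.** Let an optimal annulus have centre $X$. If $\big||J^-|-|J^+|\big|\le1$, then $C(J^-,J^+)$ is a balanced cell, and it determines the covered set.

Suppose $|J^+|\ge|J^-|+2$, and let $B$ index the points on the inner circle. Increasing the radius cannot lower the cost, so $|J^-|+|B|\ge|J^+|$. Choose $X'$ near $X$ with all distances distinct, and let $I$ index the $|J^+|-1$ points nearest to $X'$. Then
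$$J^-\subsetneq I\subsetneq J^-\cup B.$$
The cell $C(I,J^+)$ contains $X'$, so it is balanced, and $X$ lies in its closure. We recover $J^-$ by deleting from $I$ every index $a$ with $d_a(X)=d_b(X)$ for some $b\notin I$. The result depends only on the cell and on the face whose relative interior contains $X$.

The case $|J^-|\ge|J^+|+2$ is symmetric. There the radius is positive, and we decrease it. Each face therefore accounts for at most three covered sets. □

## Chapter 5. Conclusions

### 5.1 Summary

We have bounded the largest possible number of sets covered by optimal Euclidean annuli as the width varies.

| Space | Radius | Weights | Maximum of $\mathcal N$ |
|---|---|---|---|
| Plane | Variable | Arbitrary | $\Theta(n^4)$ |
| Plane | Given, positive | Arbitrary | $\Theta(n^3)$ |
| $\mathbb R^d$, fixed $d\ge2$ | Variable | Arbitrary | $\Theta(n^{d+2})$ |
| Plane | Variable | Equal | $\Omega(n^3/\log n)$ and $O(n^{10/3})$ |

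In the first three cases, no incidence property or other optimality condition can shorten the worst-case list of covered sets by more than a constant factor. With equal weights the list is shorter, but it can still be nearly cubic.

### 5.2 Future Work

The bounds for equal weights do not match. Any improvement of $K$ passes directly to Theorem 4.2, and a power saving for halving lines has recently been announced [10]. The bound $K(N)=N^{1+o(1)}$, conjectured by Erdős *et al.* [7], would show that the exponent 3 in Theorem 4.1 is exact. We do not know whether the logarithm in that theorem can be removed.

Our examples use widely separated length scales. It would be useful to know how large $\mathcal N$ can be for evenly spread demand points, such as the random instances of [1].
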